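# Fixed points of asymptotically nonexpansive mappings with power-law constants cost Θ(log^d(1/ε)) evaluations in R^d

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Zhu and Yin proved strong convergence of extragradient rules to a common solution of a system of generalized equilibrium problems, a pseudomonotone variational inequality and the fixed-point problem of an asymptotically nonexpansive mapping $S$ with constants $1+\theta_n$. We ask how few evaluations of $S$ any method can use to reach residual $\varepsilon$ in $\mathbf R^d$, when $d$ is fixed, $\theta_n\downarrow0$ and a solution lies in the unit ball. If $\theta_n\ge cn^{-a}$ for some $a,c>0$, then $\Omega(\log^d(1/\varepsilon))$ evaluations are necessary, even with randomization and with the other two constraints void. For nonexpansive mappings, $O(\log(1/\varepsilon))$ are known to suffice. If $\sum\sqrt{\theta_n}/n<\infty$, a nested bisection solves the fixed-point problem alone with $O(\log^d(1/\varepsilon))$ evaluations. If $\theta_n=O(n^{-a})$ and the common solution set of the other two problems is known, $O(\log^{2d+1}(1/\varepsilon))$ evaluations give an approximate common solution.

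**Keywords:** asymptotically nonexpansive mapping; system of generalized equilibrium problems; variational inequality; query complexity; lower bound

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68Q17

## 1. Introduction

Let $C$ be a nonempty closed convex subset of $H=\mathbf R^d$, with Euclidean norm $\|\cdot\|$ and metric projection $P_C$. Following Goebel and Kirk [2], a mapping $S:C\to C$ is called asymptotically nonexpansive with the null sequence $\{\theta_n\}\subset[0,\infty)$ if
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|,\qquad \forall x,y\in C,\ n\ge1.\tag{1.1}$$

Let $\mathcal G$ be the nonexpansive mapping whose fixed points describe a system of generalized equilibrium problems (SGEP). Let $\mathrm{VI}(C,A)$ be the solution set of a continuous pseudomonotone variational inequality problem (VIP). Then $K=\mathrm{Fix}(\mathcal G)\cap\mathrm{VI}(C,A)$ is closed and convex. Extending work of Cai, Shehu and Iyiola [3], Ceng, Zhu and Yin [1] approximated a point of $\Omega=\mathrm{Fix}(S)\cap K$ by
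$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nf(x_n)+(I-\alpha_n\mu F)S^nz_n].\tag{1.2}$$
Here $z_n$ comes from an implicit step for the SGEP and a line-search step for the VIP. Under conditions that include $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$ and $S^nx_n-S^{n+1}x_n\to0$, they proved convergence to the solution of a hierarchical variational inequality on $\Omega$. They proved parallel theorems for nonexpansive $S$. No rate is given, and step $n$ evaluates $S$ $n$ times. We ask how far this cost can be reduced by any method.

Much is known for other classes of mappings. For Euclidean nonexpansive mappings in fixed dimension, ellipsoid methods reach $\|x-Sx\|\le\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations [4]. For the maximum norm, Shellman and Sikorski [5] obtained $O(\log^d(1/\varepsilon))$ by recursion on the dimension. Chen, Li and Yannakakis [6] replaced this by a bound polynomial in $d$ and $\log(1/\varepsilon)$; see [7] for $\ell_p$ norms. General Lipschitz mappings require a power of $1/\varepsilon$ [8], and Halpern iterations for Lipschitz constants above one are studied in [9, 10].

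We show that (1.1) with $\theta_n=n^{-a}$ leads to a different answer. For every $a>0$ and every fixed $d$, the fixed-point problem costs $\Theta(\log^d(1/\varepsilon))$ evaluations. Recursion on the dimension is therefore optimal for this class, and no bound polynomial in $d$ and $\log(1/\varepsilon)$ exists. The hard instances satisfy the hypotheses of [1], and their set $\Omega$ is a single point, so the lower bound also applies to approximating the hierarchical solution. For a general known $K$, we obtain an approximate common solution, without hierarchical selection, with $O(\log^{2d+1}(1/\varepsilon))$ evaluations.

Section 2 fixes the model and collects the tools. Section 3 proves the lower bound and the two upper bounds. Section 4 gives examples.

## 2. Preliminaries

Throughout, $\{\theta_n\}$ is nonincreasing and $t_n=(1+\theta_n)^2-1$. Constants in $O(\cdot)$ may depend on $d$ and $\{\theta_n\}$.

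We take $S$ to be defined on all of $\mathbf R^d$. This loses nothing: $SP_C$ satisfies (1.1), has the same fixed points as $S$, and $\|P_Cx-SP_Cx\|\le\|x-SP_Cx\|$.

An algorithm knows $d$, $\{\theta_n\}$, $K$ and $\varepsilon$, and is promised that $\Omega$ meets the closed unit ball. It evaluates $S$ at adaptively chosen points, and only these evaluations are counted. It must output an *$\varepsilon$-solution*, that is, a point with
$$\|x-Sx\|\le\varepsilon,\qquad \mathrm{dist}(x,K)\le\varepsilon.$$

A mapping $R:\mathbf R^d\to\mathbf R^d$ is called *monotone with relative error $\eta$* if
$$\langle Rx-Ry,x-y\rangle\ge-\eta(\|Rx\|+\|Ry\|)\|x-y\|,\qquad\forall x,y.\tag{2.1}$$

**Lemma 2.1** ([12, 13]). *Let $X\subset\mathbf R^d$ be nonempty, compact and convex.*

*(i) Let $\Gamma(x)\subset X$, $x\in X$, be closed sets such that $\mathrm{conv}\,E\subset\bigcup_{x\in E}\Gamma(x)$ for every finite $E\subset X$. Then $\bigcap_{x\in X}\Gamma(x)\neq\emptyset$.*

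*(ii) $\mathrm{VI}(X,R)\ne\emptyset$ for every continuous $R:X\to\mathbf R^d$.*

**Lemma 2.2.** *For every $\gamma\in(0,1)$ there is $\eta=\eta(\gamma,d)\in(0,\gamma]$ with the following property. If $R$ satisfies (2.1) and $X$ is nonempty, compact and convex, then some $p\in X$ satisfies*
$$\langle Rx,x-p\rangle\ge-\gamma\|Rx\|\,\|x-p\|,\qquad\forall x\in X.\tag{2.2}$$

*Proof.* Put $\beta=\gamma/(2d)$ and define $\eta$ by $\eta(1+(d+1)\beta^{-d})=\gamma/2$. Let $\Gamma(x)$ be the set of $p\in X$ satisfying the inequality in (2.2) for this $x$. By Lemma 2.1(i) and Carathéodory's theorem, it suffices to show that a convex combination $p=\sum_{i=0}^d\lambda_ix_i$ lies in some $\Gamma(x_i)$.

Suppose it does not. Put $y_i=x_i-p\neq0$ and $\mu_i=\lambda_i\|y_i\|$, ordered so that $\mu_0\ge\dots\ge\mu_d$, and put $\mu_{d+1}=0$. Let $j$ be the first index with $\mu_{j+1}\le\beta\mu_j$. All sums below run over $0,\dots,j$.

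Put $s=\sum\lambda_i$ and $e=\sum\lambda_iy_i$. The vector $-e$ is the sum of the omitted terms $\lambda_iy_i$. So for every $i\le j$,
$$\|e\|\le d\beta\mu_i,\qquad \sum_k\mu_k\le(d+1)\beta^{-d}\mu_i.$$
Multiply (2.1) for the pair $x_i,x_k$ by $\lambda_i\lambda_k/2$ and sum. This gives
$$s\sum_i\lambda_i\langle Rx_i,y_i\rangle-\sum_i\lambda_i\langle Rx_i,e\rangle\ge-\eta\sum_i\|Rx_i\|\Big(s\mu_i+\lambda_i\sum_k\mu_k\Big).$$
Since $\lambda_i\le s$, we get $\sum\lambda_i\langle Rx_i,y_i\rangle\ge-\gamma\sum\mu_i\|Rx_i\|$. This contradicts $p\notin\Gamma(x_i)$ for all $i$. □

The next lemma will verify (1.1) for the hard instances.

**Lemma 2.3.** *Let $a>0$, $c\in(0,1]$, and let $W\ge2$ be an integer. There are $\lambda_1,\dots,\lambda_d>0$ and integers $N_1,\dots,N_d$, with $N_{d+1}=0$, such that*
$$\lambda_d=\frac1{2W},\qquad\lambda_i\le\frac{\lambda_{i+1}}{6d}\ \ (i<d),\qquad N_i=4\Big(N_{i+1}+\frac1{\lambda_i}\Big),\qquad \lambda_1\ge W^{-k(a,c,d)},$$
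*and such that the following holds with $\Lambda=\mathrm{diag}(\lambda_i)$.*

*Call a sequence $\{M_n\}_{n\ge0}$ of $d\times d$ matrices admissible if $\|M_n\|\le W$ for all $n$ and, whenever $n\ge N_{i+1}$, we have $(M_n)_{ii}\ge1$ and $(M_n)_{il}=0$ for $l>i$. For such a sequence put $E_n=I-\Lambda^{1/2}M_n\Lambda^{1/2}$. Then $\|E_{n-1}\cdots E_0\|$ is at most $1+cn^{-a}$ for all $n\ge1$, and at most $1/4$ for $n\ge N_1$.*

*Proof.* Let $\pi_n^{(j)}$ be the supremum, over admissible sequences, of the norm of the product of the blocks of $E_{n-1},\dots,E_0$ with indices $j,\dots,d$. We choose $\lambda_j$ by downward induction so that
$$\pi^{(j)}_n\le1+\tfrac{d-j}{d}cn^{-a}\quad(n\ge1),\qquad\pi_n^{(j)}\le\tfrac14\quad(n\ge N_j).\tag{2.3}$$
For $j=d$ the blocks are scalars in $[0,1-\lambda_d]$, so (2.3) holds.

Let $j<d$, $N=N_{j+1}$ and $\pi_n=\pi_n^{(j+1)}$. Shifts of admissible sequences are admissible. Hence $\pi_{n+m}\le\pi_n\pi_m$, and $\sum_{n\ge0}\pi_n\le3N$. Put $N'=261N^2W^2$. Define $\lambda=\lambda_j$ by letting $1/\lambda$ be the least integer with
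$$\nu:=NW\sqrt\lambda\le\frac{c(N')^{-a}}{100d}.$$
Then $1/\lambda$ is bounded by a fixed power of $NW$. Also $\lambda\le\lambda_{j+1}/(6d)$, because $N\ge1/\lambda_{j+1}$.

Apply the blocks successively to a unit vector $(s_0,f_0)\in\mathbf R\times\mathbf R^{d-j}$. This gives
$$s_{n+1}=(1-\lambda(M_n)_{jj})s_n+\langle p_n,f_n\rangle,\qquad f_{n+1}=E_n'f_n+s_nq_n,$$
where $E_n'$ is the block with indices $j+1,\dots,d$. Here $\|p_n\|,\|q_n\|\le W\sqrt\lambda$, and $p_n=0$ for $n\ge N$. As long as $|s_m|\le2$ for $m<n$, summation gives
$$\|f_n\|\le\pi_n\|f_0\|+6\nu,\qquad|s_n|\le(1-\lambda)^{\max\{n-N,0\}}\big(|s_0|+2\nu\|f_0\|+8\nu^2\big).$$
The second bound is below $2$, so both bounds hold for all $n$. Thus $\pi_n^{(j)}\le\max\{1,\pi_n\}+9\nu$, which proves the first part of (2.3) for $n\le N'$.

For $n\ge N$, squaring gives
$$s_n^2\le(1-\lambda)^{n-N}s_0^2+\tfrac18\|f_0\|^2+57\nu^2,\qquad\|f_n\|^2\le\tfrac18\|f_0\|^2+72\nu^2.$$
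Therefore
$$(\pi_n^{(j)})^2\le\max\{(1-\lambda)^{n-N},\tfrac14\}+129\nu^2.$$
If $n\ge N'$, then $(1-\lambda)^{n-N}\le e^{-260\nu^2}\le1-130\nu^2$, so $\pi_n^{(j)}\le1$. If $n\ge N+1/\lambda$, then $(\pi_n^{(j)})^2\le1/2$. Submultiplicativity now gives the second part of (2.3). □

For the upper bounds we average the powers of $S$ with geometric weights. Let $J_n$ be a random variable with $\Pr(J_n=j)=\frac1n(1-\frac1n)^{j-1}$ for $j\ge1$, and put
$$V_nx=\mathbf E\,S^{J_n}x,\qquad R_n=\frac{I-V_n}{n},\qquad\bar t_n=\mathbf E\,t_{J_n}.$$
Since $\|x-S^jx\|\le j(1+\theta_1)\|x-Sx\|$, all expectations below are finite, and
$$\|R_nx\|\le(1+\theta_1)\|x-Sx\|.\tag{2.4}$$

**Lemma 2.4.** *If $\bar t_n,\bar t_{2n}\le1/4$, then for all $x,z$:*

*(i) $\langle R_nz-R_nx,z-x\rangle\ge\frac n2\|R_nz-R_nx\|^2-\frac{\bar t_n}{2n}\|z-x\|^2$;*

*(ii) $\mathbf E\|S^{J_n}x-x\|^2\le4n^2\|R_nx\|^2$;*

*(iii) $\langle R_{2n}z-R_nx,z-x\rangle\ge-6n\|R_{2n}z\|^2-\frac{\bar t_n}{n}\|z-x\|^2$.*

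*Proof.* (i) Jensen's inequality gives $\|V_nz-V_nx\|^2\le(1+\bar t_n)\|z-x\|^2$. Substitute $V_n=I-nR_n$ and expand.

(ii) Denote the left side by $\omega^2$. Since $\Pr(J_n=i+l)=\Pr(J_n>i)\Pr(J_n=l)$, the variance of $S^{J_n}x$ equals
$$\sum_{i,l\ge1}\Pr(J_n=i)\Pr(J_n>i)\Pr(J_n=l)\,\|S^{i+l}x-S^ix\|^2\le(\tfrac12+\bar t_n)\omega^2.$$
This variance is also $\omega^2-n^2\|R_nx\|^2$, which proves (ii). The same argument applies to $2n$.

(iii) Let $Z$ equal $z$ with probability $1/2$ and $S^{J_{2n}}z$ otherwise. The generating function $g_n(s)=s/(s+n(1-s))$ of $J_n$ satisfies $g_n(1+g_{2n})/2=g_{2n}$. Hence $\mathbf EV_nZ=V_{2n}z$. Since $\mathbf EZ=(z+V_{2n}z)/2$, we obtain $\mathbf ER_nZ=R_{2n}z$. By (ii),
$$\mathbf E\|Z-z\|^2\le8n^2\|R_{2n}z\|^2.$$
With $\Delta=R_nZ-R_nx$, part (i) gives
$$\begin{aligned}\langle\Delta,z-x\rangle&\ge\tfrac n2\|\Delta\|^2-\|\Delta\|\|Z-z\|-\tfrac{\bar t_n}{2n}\|Z-x\|^2\\&\ge-\tfrac1{2n}\|Z-z\|^2-\tfrac{\bar t_n}{n}\big(\|Z-z\|^2+\|z-x\|^2\big).\end{aligned}$$
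Taking expectations proves (iii). □

## 3. Main results

Each theorem below uses one of the following conditions:

(C1) $\theta_n\ge cn^{-a}$ for all $n$, for some $a>0$ and $c\in(0,1]$;

(C2) $\sum_{n\ge1}\sqrt{\theta_n}/n<\infty$;

(C3) $\theta_n=O(n^{-a})$ for some $a>0$.

Condition (C3) implies (C2), and $\theta_n=n^{-a}$ satisfies all three.

We begin with the lower bound and assume (C1). In the hard instances each coordinate moves toward a hidden graph over the preceding coordinates. This motion is visible only where all later coordinates are close to their own graphs.

**Construction 3.1.** *Let $\ell\ge2$ be an integer. Put $\rho_i=\ell^{2(d-i)}$ for $0\le i\le d$, and $m_i=\ell\rho_i$ for $1\le i\le d$. Put $G=\ell^{2d}$ and $X=[-G,G]^d$.*

*Step 1. For $i=1,\dots,d$, assign independent values, uniform on $[0,m_i]$, to the nodes of $m_i\mathbf Z^{i-1}$. Let $h_i$ be their multilinear interpolant; $h_1$ is a single random number. Put*
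$$\xi_i(u)=u_i-h_i(u_1,\dots,u_{i-1}).$$

*Step 2. With $\psi(t)=\max\{-1,\min\{1,t\}\}$ and $\chi(t)=\max\{0,\min\{1,3-|t|\}\}$, define $b=(b_1,\dots,b_d)$ by*
$$b_i(u)=u_i+2G\,\psi(\xi_i(u))\prod_{l>i}\chi(\xi_l(u)).\tag{3.1}$$

*Step 3. Take $\Lambda$ and $N_i$ from Lemma 2.3 with $W=3d^2G$. Put*
$$T=I-\Lambda b,\qquad D=\frac{\sqrt{\lambda_1}}{dG}\Lambda^{-1/2},\qquad S=DTP_XD^{-1}.$$

Each $\xi_i$ is $1$-Lipschitz in each variable, and $0\le h_i\le G/2$.

**Lemma 3.2.** *For every choice of node values, $S$ satisfies (1.1). It has a unique fixed point, which lies in the unit ball, and $S^n$ converges to it uniformly. If $u=P_XD^{-1}x$ has $\max_i|\xi_i(u)|\ge3$, then $\|x-Sx\|\ge\lambda_1/d$.*

*Proof.* **Aspect 1.** $T$ maps $X$ into $X$. On $X$ we have $|b_i|\le3G$, and $3G\lambda_i\le1/2$. If $\xi_i(u)\ge0$, then $u_i\ge0$ and $b_i(u)\ge0$, so $-1/2\le(Tu)_i\le u_i$. If $\xi_i(u)<0$, then $b_i(u)\le u_i\le G/2$, so $(1-\lambda_i)u_i\le(Tu)_i\le G/2+1/2$.

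**Aspect 2.** We show by downward induction on $i$ that $|\xi_i(T^nu)|\le2$ for all $u\in X$ and $n\ge N_i$. In one step, $h_i$ changes by at most $3G\sum_{l<i}\lambda_l\le G\lambda_i/2$, so $\xi_i$ changes by at most $1$.

For $n\ge N_{i+1}$ the product in (3.1) equals $1$. If then $|\xi_i|\ge1$, the value $b_i$ has the sign of $\xi_i$ and $|b_i|\ge G$. Hence $|\xi_i|$ decreases by at least $G\lambda_i/2$. Since $|\xi_i|\le2G$, it is at most $2$ within $4/\lambda_i$ further steps, and it stays so.

**Aspect 3.** Let $u,u'\in X$. By changing one coordinate at a time, write
$$b(T^nu)-b(T^nu')=M_n(T^nu-T^nu').$$
The entries of $M_n$ are difference quotients, with an undefined quotient set to $1$ on the diagonal and to $0$ elsewhere. They have modulus at most $3dG$, so $\|M_n\|\le W$.

For $n\ge N_{i+1}$, Aspect 2 lets us compute row $i$ from the function $u_i+2G\psi(\xi_i(u))$. This function does not depend on $u_l$ for $l>i$, and its slope in $u_i$ is at least $1$. Thus $\{M_n\}$ is admissible.

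We have $D(I-\Lambda M_n)D^{-1}=E_n$. Since $D$ is diagonal and $X$ is a box, $S^n=DT^nD^{-1}P_{DX}$. Lemma 2.3 gives (1.1) and shows that $S^{N_1}$ is a contraction. The range of $S$ lies in $DX$, which is contained in the unit ball. The claims about the fixed point follow.

**Aspect 4.** For the last claim, take the largest $i$ with $|\xi_i(u)|>2$. Then $|b_i(u)|\ge G$. Since $Du=P_{DX}x$ and $Sx\in DX$,
$$\|x-Sx\|\ge\|Du-DTu\|\ge\sqrt{\lambda_1\lambda_i}/d\ge\lambda_1/d.\qquad\square$$

**Lemma 3.3.** *Let $\ell$ be sufficiently large in terms of $d$. Suppose a deterministic algorithm evaluates $b$ at $Q<(\frac15\ln\ell)^d$ adaptively chosen points of $X$. The probability that one of these points has $\max_i|\xi_i|<3$ is at most $d\ell^{-1/4}$.*

*Proof.* Say that a query $u$ *reaches level $i$*, where $0\le i\le d$, if $|\xi_l(u)|<3$ for all $l>i$. For a given $u$ this depends only on $h_{i+1},\dots,h_d$. Two facts follow from (3.1):

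(a) if $u$ does not reach level $i$, then $b(u)$ does not depend on $h_i$;

(b) if $|\xi_i(u)|\ge3$, then $b(u)$ depends on $h_i$ only through the sign of $\xi_i(u)$.

Write $|u|_i=\max_{l\le i}|u_l|$, with $|u|_0=0$. A query reaching level $i$ is an *$i$-leader* if its $|\cdot|_i$-distance from every earlier $i$-leader exceeds $\rho_i$. Attach each query reaching level $i$ to the first $i$-leader within distance $\rho_i$, possibly itself. Let $L_i$ be the number of $i$-leaders. Then $L_d\le Q$, and we must bound $\Pr(L_0\ge1)$.

**Aspect 1.** Fix $i\ge1$. Call an $i$-leader *close* if $|\xi_i|<4d\rho_i$ there. If a leader is not close, all queries attached to it have $|\xi_i|\ge3$, with the same sign. Call a close leader *fresh* if its $|\cdot|_{i-1}$-distance from every earlier close $i$-leader exceeds $3m_i$.

Every $(i-1)$-leader is attached to a close $i$-leader. Following earlier close leaders backward, we find a fresh one within $|\cdot|_{i-1}$-distance $\rho_i+3m_iQ$ of it. For large $\ell$,
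$$2(\rho_i+3m_iQ)\le\ell m_i=\rho_{i-1}.$$
Distinct $(i-1)$-leaders therefore give distinct fresh $i$-leaders. So there are at least $L_{i-1}$ fresh $i$-leaders.

**Aspect 2.** We claim that for real $k\ge0$ and integer $r\ge1$,
$$\Pr(L_i\le k,\ L_{i-1}\ge r)\le3^k\ell^{-r/2}.\tag{3.2}$$
Condition on all $h_l$ with $l\ne i$, and fix a word in $\{+,-,0\}^{\lfloor k\rfloor}$. Simulate the algorithm, extended arbitrarily to inconsistent answers, as follows. Queries not reaching level $i$ are answered by (a). At each new $i$-leader read the next letter, and stop if none remains.

- For a letter $\pm$, answer the leader and all queries later attached to it as if $\pm\xi_i\ge3$, using (b).
- For the letter $0$, declare the leader close. Reveal the values of $h_i$ at all nodes within maximum-norm distance $2m_i$ of its first $i-1$ coordinates. These determine the true answers at the leader and at all queries attached to it; give those answers.

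In the simulation, define freshness using the leaders declared close. The simulation depends on $h_i$ only through the revealed values.

When a fresh leader appears, a node nearest to its first $i-1$ coordinates is still unrevealed and has interpolation weight at least $2^{1-d}$. Conditionally on the past, the leader is therefore actually close with probability at most
$$\frac{8d\rho_i}{2^{1-d}m_i}\le\ell^{-1/2}$$
for large $\ell$. Whether it is close is determined by the values then revealed. So the probability that $r$ fresh leaders appear, and that the first $r$ are all actually close, is at most $\ell^{-r/2}$.

A true run with $L_i\le k$ coincides with the simulation for its own word, padded arbitrarily. Aspect 1 and a union bound over the words prove (3.2).

**Aspect 3.** Put $k_i=Q(5/\ln\ell)^{d-i}$, so that $k_d=Q$ and $k_0<1$. With $r=\lfloor k_{i-1}\rfloor+1$ we have $3^{k_i}\le\ell^{r/4}$. By (3.2),
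$$\Pr(L_i\le k_i,\ L_{i-1}>k_{i-1})\le\ell^{-1/4}.$$
If $L_0\ge1$, one of these $d$ events occurs. □

**Theorem 3.4.** *Assume (C1), and let $C=K=\mathbf R^d$. There is $c_1=c_1(a,c,d)>0$ such that the following holds for all sufficiently small $\varepsilon$. For every randomized algorithm using at most $c_1\ln^d(1/\varepsilon)$ evaluations, there is a mapping $S$ satisfying (1.1) on which it fails to output an $\varepsilon$-solution with probability at least $9/10$. This mapping has a unique fixed point, lying in the unit ball, and $S^nx_n-S^{n+1}x_n\to0$ for every sequence $\{x_n\}$.*

*Proof.* By Lemma 2.3, $\lambda_1/d\ge\ell^{-k'}$ for some $k'=k'(a,c,d)$. Take $\ell=\lfloor(2\varepsilon)^{-1/k'}\rfloor$ in Construction 3.1.

The matrices $\Lambda$ and $D$ are not random, so one evaluation of $b$ determines one evaluation of $S$. Count the output as one more query. For small $c_1$ and $\varepsilon$, the number of queries is below $(\frac15\ln\ell)^d$.

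For each value of the algorithm's random seed, Lemmas 3.2 and 3.3 show that the output has residual at least $2\varepsilon$ with probability at least $1-d\ell^{-1/4}\ge9/10$. Averaging over the seed gives node values with the required failure probability. The remaining claims follow from Lemma 3.2. □

The case $K=\mathbf R^d$ occurs in [1] when $A$ and all bifunctions and operators of the SGEP are zero.

We turn to the upper bounds and assume (C2). The main step is to show that a fixed finite number of powers of $S$ yields a field satisfying (2.1) at all distances.

Fix $\tau\in(0,1]$ and put
$$\gamma=\frac{\tau}{12d^2},\qquad\gamma_k=(16d)^{k-d}\gamma\quad(0\le k\le d),\qquad\eta=\eta(\gamma_0,d),\qquad\zeta=\frac{\eta}{40},$$
with $\eta$ from Lemma 2.2. For $k\ge0$ put
$$\kappa_k=2(1+t_1)2^{-k/2}+2t_{2^{\lfloor k/2\rfloor}},\qquad r_k=2^k/\sqrt{\kappa_k}.$$
The sequence $\{\kappa_k\}$ is nonincreasing, so $r_{k+1}\ge2r_k$. Since $\Pr(J_{2^k}<2^{\lfloor k/2\rfloor})\le2^{-k/2}$, we have $2\bar t_{2^k}\le\kappa_k$. By (C2) and Cauchy condensation, there is $k_0$ with $\sum_{k\ge k_0}\sqrt{\kappa_k}\le\zeta^2$. Put $n_0=2^{k_0}$. For $k\ge k_0$, Lemma 2.4(i) gives
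$$\langle R_{2^k}x-R_{2^k}y,x-y\rangle\ge-\frac{\sqrt{\kappa_k}}{4r_k}\|x-y\|^2.\tag{3.3}$$

**Lemma 3.5.** *Let $\sigma,r>0$, and let $k\ge k_0$ be the least index with $\sigma r_k\ge\zeta r$. If $\|R_{n_0}x\|\le\sigma$, then there is $x'$ with*
$$\|x'-x\|\le16\zeta r,\qquad\|R_{2^k}x'-R_{n_0}x\|\le\zeta\|R_{n_0}x\|.$$

*Proof.* Starting from $x_{k_0}=x$, we construct points $x_j$ and put $v_j=R_{2^j}x_j$. With $n=2^j$, the mapping
$$z\mapsto\frac{V_{2n}z+2nv_j+2\kappa_jx_j}{1+2\kappa_j}$$
is a contraction. Its fixed point $x_{j+1}$ satisfies $v_{j+1}-v_j=-\frac{\kappa_j}{n}(x_{j+1}-x_j)$. Lemma 2.4(iii) then gives $\frac{\kappa_j}{2n}\|x_{j+1}-x_j\|^2\le6n\|v_{j+1}\|^2$. Hence
$$\|x_{j+1}-x_j\|\le4r_j\|v_{j+1}\|,\qquad\|v_{j+1}-v_j\|\le4\sqrt{\kappa_j}\,\|v_{j+1}\|.$$
It follows that $\|v_j\|\le\|v_{k_0}\|/(1-4\zeta^2)\le2\|v_{k_0}\|$, and that $\|v_k-v_{k_0}\|\le8\zeta^2\|v_{k_0}\|\le\zeta\|v_{k_0}\|$.

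Take $x'=x_k$. If $k=k_0$, then $x'=x$. Otherwise
$$\|x'-x\|\le8\sigma\sum_{k_0\le j<k}r_j\le16\sigma r_{k-1}<16\zeta r.\qquad\square$$

Choose $m$ with $\Pr(J_{n_0}>m)\le\zeta^2/4$, and define
$$Rx=\frac1{n_0}\sum_{j=1}^m\Pr(J_{n_0}=j)(x-S^jx).$$
One value of $R$ costs $m$ evaluations of $S$, and $m$ depends only on $d$, $\tau$ and $\{\theta_n\}$. The field $R$ is $(2+\theta_1)$-Lipschitz and vanishes on $\mathrm{Fix}(S)$.

**Lemma 3.6.** *Both $R_{n_0}$ and $R$ satisfy (2.1). Moreover,*
$$\|Rx-R_{n_0}x\|\le\zeta\|R_{n_0}x\|,\qquad\|x-Sx\|\le3n_0^{3/2}\|Rx\|.\tag{3.4}$$

*Proof.* The first bound in (3.4) follows from Lemma 2.4(ii) and the Cauchy–Schwarz inequality. Keeping only the term $J_{n_0}=1$ in Lemma 2.4(ii) gives $\|x-Sx\|\le2n_0^{3/2}\|R_{n_0}x\|$, and the second bound follows.

Let $v=R_{n_0}x$, $w=R_{n_0}y$, $\sigma=\|v\|+\|w\|$ and $r=\|x-y\|$. We may assume $\sigma,r>0$. Apply Lemma 3.5 to $x$ and $y$; the index $k$ is the same for both. Then $\|x'-y'\|\le2r$. Since $1/r_k\le\sigma/(\zeta r)$ and $\sqrt{\kappa_k}\le\zeta^2$, inequality (3.3) gives
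$$\langle R_{2^k}x'-R_{2^k}y',x'-y'\rangle\ge-\zeta\sigma r.$$
Replacing the two field values by $v,w$ costs at most $2\zeta\sigma r$. Replacing $x',y'$ by $x,y$ then costs at most $32\zeta\sigma r$. So $\langle v-w,x-y\rangle\ge-35\zeta\sigma r$. By (3.4),
$$\langle Rx-Ry,x-y\rangle\ge-36\zeta\sigma r\ge-40\zeta(\|Rx\|+\|Ry\|)r.\qquad\square$$

Now let $X$ be any box, possibly with degenerate sides. Let $x\in X$ and $v=Rx$. Coordinate $i$ is *blocked in $X$* if $v_i>0$ and $x_i$ is the lower endpoint of the $i$th side, or if $v_i<0$ and $x_i$ is the upper endpoint. Call $x$ a *$\gamma'$-solution on $X$* if $|v_i|\le\gamma'\|v\|$ for every unblocked $i$.

**Algorithm 3.7** (nested bisection on $X$, with tolerance $\delta>0$). *If any evaluated point has $\|Rx\|\le\delta$, stop all recursive calls and output that point.*

**Initial step:** *Let $k=\dim X$. If $k=0$, evaluate $R$ at the single point of $X$ and return it. Otherwise put $Z=X$.*

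**Iterations:**

*Step 1. Let $s$ be the length of a longest side of $Z$, and let $j$ be its direction. Let $Z^+$ be the box of points of $X$ within maximum-norm distance $s$ of $Z$.*

*Step 2. If $2d(2+\theta_1)s\le\gamma_0\delta$, evaluate $R$ at some $z\in Z$. Take a vertex $x$ of $Z^+$ minimizing $\langle Rz,\cdot\rangle$, evaluate $Rx$, and return $x$.*

*Step 3. Let $Y$ be the section of $Z^+$ on which coordinate $j$ equals the midpoint of the $j$th side of $Z$. Apply the algorithm to $Y$, obtaining $x$. If $x$ is a $\gamma_k$-solution on $X$, return it.*

*Step 4. Remove the upper quarter of the $j$th side of $Z$ if $(Rx)_j>0$, and the lower quarter otherwise, keeping $Z$ closed. Go to Step 1.*

**Lemma 3.8.** *Apply Algorithm 3.7 to the cube $\{x:\|x-w\|_\infty\le(1+\tau)\rho\}$. It uses $O(\log^d(2+\rho/\delta))$ evaluations, with a constant also depending on $\tau$, and outputs a point $y$ of this cube. If some $z$ satisfies $\|z-w\|_\infty\le\rho$ and $\|Rz\|\le\delta$, then $\|Ry\|\le\delta/\gamma$.*

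*Proof.* **Aspect 1.** In any $d$ consecutive iterations, $s$ falls to at most $3/4$ of its value. So every call makes $O(\log(2+\rho/\delta))$ calls of one lower dimension, and at most two evaluations of $R$ of its own. This proves the count. For the last assertion we may assume that every evaluated point has $\|Rx\|>\delta$.

**Aspect 2.** We show by induction on $k$ that a call on a $k$-dimensional box $X$ returns a $\gamma_k$-solution on $X$. This is clear for $k=0$. For $k\ge1$, take $p\in X$ satisfying (2.2) with $\gamma_0$. We also show that $p$ remains in $Z$.

Suppose $p\in Z$ at Step 3, and let $v=Rx$. Then $|x_i-p_i|\le2s$ for every $i$. For $i\ne j$, the term $v_i(x_i-p_i)$ is at most $2s\gamma_{k-1}\|v\|$ if $i$ is unblocked in $Y$, and at most $0$ if $i$ is blocked in $Y$. It is at most $-s|v_i|$ if $i$ belongs to the set $\mathcal I$ of indices other than $j$ that are blocked in $Y$ but not in $X$. Thus (2.2) gives
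$$v_j(x_j-p_j)\ge s\sum_{i\in\mathcal I}|v_i|-4ds\gamma_{k-1}\|v\|=s\sum_{i\in\mathcal I}|v_i|-\tfrac s4\gamma_k\|v\|.\tag{3.5}$$

If $x$ is not a $\gamma_k$-solution on $X$, then $|v_i|>\gamma_k\|v\|$ for $i=j$ or for some $i\in\mathcal I$. In either case (3.5) shows that $v_j\ne0$ and $\mathrm{sign}(v_j)(x_j-p_j)\ge-s/4$. So Step 4 retains $p$.

In Step 2 we have $\|Rx-Rz\|\le\gamma_0\delta\le\gamma_0\|Rx\|$, so $x$ is a $\gamma_0$-solution on $Z^+$. Repeat the derivation of (3.5) with $Z^+$ in place of $Y$ and no exceptional index. It gives $|(Rx)_i|\le4d\gamma_0\|Rx\|$ for every $i$ blocked in $Z^+$ but not in $X$. Hence $x$ is a $\gamma_k$-solution on $X$.

**Aspect 3.** The output $y$ is therefore a $\gamma$-solution on the cube. Let $v=Ry$. A coordinate of $v$ of largest modulus has $|v_i|\ge\|v\|/d$, so it is blocked. Consequently
$$\langle v,y-z\rangle\le-\frac{\tau\rho}{d}\|v\|+3d\rho\gamma\|v\|=-\frac{3\tau\rho}{4d}\|v\|.$$
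On the other hand, (2.1) and $\eta\le\gamma$ give $\langle v,y-z\rangle\ge-3d\rho(2\delta+\gamma\|v\|)$. Together these yield $\|v\|\le12d^2\delta/\tau=\delta/\gamma$. □

**Theorem 3.9.** *Assume (C2). For every $S$ satisfying (1.1) with a fixed point in the unit ball, Algorithm 3.7 finds $x$ with $\|x-Sx\|\le\varepsilon$ using $O(\log^d(1/\varepsilon))$ evaluations of $S$, as $\varepsilon\to0$. If (C1) also holds, this order is optimal among deterministic and randomized algorithms.*

*Proof.* Use Lemma 3.8 with $\tau=\rho=1$, $w=0$, $\delta=\gamma\varepsilon/(3n_0^{3/2})$ and $z$ a fixed point in the unit ball. Then apply (3.4). Optimality is Theorem 3.4. □

To restore the SGEP and the VIP, we need a form of convexity for the approximate zeros of $R$.

**Lemma 3.10.** *Assume (C3), and suppose $S$ has a fixed point $p$ in the unit ball. Put $a'=\min\{a,1\}/8$ and $q=3+3/a'$. Let $\rho>0$ be sufficiently small in terms of $d$, $\tau$ and $\{\theta_n\}$, and let $0<\delta\le\rho^q$. If $z$ is a convex combination of points $y_i$ with $\|y_i\|\le10d$ and $\|Ry_i\|\le\delta$, then some $y$ satisfies $\|y-z\|\le\rho$ and $\|Ry\|\le\delta/\rho^3$.*

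*Proof.* Put $\lambda=\delta/\rho^3$. Apply Lemma 2.1(ii) to $x\mapsto R_{n_0}x+\lambda(x-z)$ on the ball with center $z$ and radius $22d$. We get $y$ with $R_{n_0}y=-\lambda'(y-z)$, where $\lambda'\ge\lambda$, and $\lambda'=\lambda$ if $y$ is interior.

Let $r=\|y-z\|$. Since $\|z-p\|\le11d$, inequality (2.1) for $y$ and $p$ gives $r-11d\le\eta(r+11d)$. Thus $r<22d$ and $\lambda'=\lambda$.

Suppose that $r>\rho$. Apply Lemma 3.5 to $y$ with $\sigma=\lambda r$, so that $r_k\ge\zeta/\lambda$. Put $v'=R_{2^k}y'$. Then
$$\langle v',y'-z\rangle\le-(1-18\zeta)\lambda r^2\le-\tfrac12\lambda\rho^2.$$

By (C3) and $r_k\le4^k$, we have $\sqrt{\kappa_k}=O(r_k^{-a'})$. By (2.4) and (3.4), $\|R_{2^k}y_i\|=O(\delta)$. Since $\lambda^{a'}\le\rho^3$, inequality (3.3) gives
$$\langle v',y'-y_i\rangle\ge-O(\delta+\lambda^{1+a'})=-O(\lambda\rho^3).$$
Averaging over $i$ gives a contradiction for small $\rho$. Hence $r\le\rho$, and $\|Ry\|\le2\lambda\rho\le\lambda$. □

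**Theorem 3.11.** *Assume (C3). Let $K$ be a known closed convex set, and let $S$ satisfy (1.1), with $\mathrm{Fix}(S)\cap K$ meeting the unit ball. A deterministic algorithm finds an $\varepsilon$-solution using $O(\log^{2d+1}(1/\varepsilon))$ evaluations of $S$, as $\varepsilon\to0$. The constant does not depend on $K$.*

*Proof.* Let $g$ be the distance function of $\{x\in K:\|x\|\le1\}$, and let $p\in\Omega$ have $\|p\|\le1$. Let $A_d\ge1$ be the constant determined in Aspect 3; it depends only on $d$. Take $\tau=1/(8A_d)$, let $\varepsilon$ be small, and put $j_*=\lceil A_d\ln(1/\varepsilon)\rceil$. For $0\le j\le j_*+1$ define
$$\rho_j=(1+\tau)^{2j}\varepsilon^2\le\varepsilon^{3/2},\qquad\delta_j=\varepsilon^{3q+10(j_*+1-j)},$$
$$U_j=\mathrm{conv}\{y:\|y\|\le10d,\ \|Ry\|\le\delta_j\}+[-\rho_j,\rho_j]^d.$$
The sets $U_j$ are convex, increase with $j$, and contain $p$.

**Aspect 1.** Let $j\le j_*$ and $g(w)\le4d$. The *$j$th test* of $w$ runs the search of Lemma 3.8 with $\rho=(1+\tau)\rho_j$ and $\delta=\delta_j\varepsilon^{-9}$. It accepts if the output $y$ has $\|Ry\|\le\delta_{j+1}$.

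By Lemma 3.10, used with radius $\varepsilon^3\le\tau\rho_j$, the test accepts whenever $w\in U_j$. Every accepted $w$ lies in $U_{j+1}$, because $\|y-w\|_\infty\le\rho_{j+1}$ and $\|w\|\le4d+1$. Since $\log(1/\delta_0)=O(\log^2(1/\varepsilon))$, one test costs $O(\log^{2d}(1/\varepsilon))$ evaluations.

**Aspect 2.** At the start of round $j$ we hold a number $h\le4d$ and a nondegenerate simplex
$$\Delta\subset U_j\cap\{g\le h\}.$$
To begin, use Lemma 3.8 with $w=0$, $\rho=1$ and $\delta=\gamma\delta_0$ to find $y_0\in[-2,2]^d$ with $\|Ry_0\|\le\delta_0$. Take $h=4d$ and $\Delta=\mathrm{conv}\{y_0,y_0+\varepsilon^2e_1,\dots,y_0+\varepsilon^2e_d\}$.

Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of $\Delta$. Consider the $O(1)$ grid points whose barycentric coordinates are multiples of $1/(2d+2)$ in $[-6,6]$. A grid point $w$ has *type I* if $g(w)\le h/2$. It has *type II* if $g(w)\le h$ and $|\beta_i(w)|\ge4$ for some $i$.

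We claim that $U_j$ contains a grid point of one of these types. Put $s=\min\{1/2,\,5/\max_i|\beta_i(p)|\}$. Round each $s\beta_i(p)$ up to a multiple of $1/(2d+2)$. The rounded numbers sum to at most $1$; add the deficit to one of them. They are now the coordinates of a grid point
$$w\in sp+(1-s)\Delta\subset U_j,\qquad g(w)\le(1-s)h.$$
This point has type I if $s=1/2$, and type II otherwise.

Round $j$ tests all grid points of the two types and selects an accepted one, $w$. For type I, replace $\Delta$ by $(w+\Delta)/2$ and $h$ by $3h/4$. Otherwise replace a vertex $i$ with $|\beta_i(w)|\ge4$ by $w$. The required inclusion then holds for $j+1$.

**Aspect 3.** Stop when $h\le\varepsilon/2$. There are at most $1+\log_{4/3}(8d/\varepsilon)$ rounds of type I, and each multiplies the volume of $\Delta$ by $2^{-d}$. Each other round multiplies it by at least $4$. The volume starts at $\varepsilon^{2d}/d!$, and $\Delta$ stays in the ball of radius $4d+1$. So there are at most $A_d\ln(1/\varepsilon)$ rounds, with $A_d$ depending only on $d$.

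Finally, apply the current test to a vertex of the last simplex. Its output $y$ has $\|Ry\|\le\varepsilon^{3q}$ and $g(y)\le\varepsilon/2+\sqrt d\,\varepsilon^{3/2}$. By (3.4), $y$ is an $\varepsilon$-solution for small $\varepsilon$. We have used $O(\log(1/\varepsilon))$ searches in total, which proves the bound. □

**Remark 3.12.** These results relate to earlier work as follows.

(i) The theorems of [1, 3] establish convergence of particular iterations in Hilbert space. Theorem 3.4 restricts every algorithm, already in finite dimension. Theorems 3.9 and 3.11 use only powers $S^j$ with $j$ bounded independently of $\varepsilon$, and need no hypothesis such as $S^nx_n-S^{n+1}x_n\to0$.

(ii) By Theorem 3.4, the polynomial query bounds of [4, 6, 7] do not extend to (1.1) under (C1), even when $\sum\theta_n<\infty$. The closest lower bound we know is the $\Omega(\log^2N)$ bound of Etessami, Papadimitriou, Rubinstein and Yannakakis [11] for order-preserving maps of an $N\times N$ grid. The idea of forcing one binary search inside another through a hidden curve appears there. Construction 3.1 nests $d$ searches while preserving (1.1).

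(iii) Recursion on the dimension is used in [5], and convex combinations of powers of a nonexpansive mapping go back to Kirk [14]. Lemma 2.4(iii) adapts the three-point estimate familiar from Brezis and Haraux [15]. The vertex exchange in Theorem 3.11 follows Lenstra's rounding procedure [16].

## 4. Examples

**Example 4.1.** Let $\theta_n=n^{-a}$ with $a>0$, and let $K=\mathbf R^d$. By Theorems 3.4 and 3.9, the smallest residual that can be guaranteed after $N$ evaluations is
$$\exp(-\Theta(N^{1/d})).$$
For $d\ge2$, no modification of (1.2) has a residual that decays geometrically in $N$ uniformly over this class, however large $a$ is.

The rule (1.2) itself is far from this limit. Take $C=K=\mathbf R$, $S=0$, $\mu F=I$, $f\equiv1$ and $x_1=0$. Then
$$|x_{n+1}-Sx_{n+1}|=x_{n+1}\ge(1-\beta_n)\alpha_n.$$
Under the parameter conditions of [1], these residuals are not summable.

**Example 4.2.** Condition (C1) cannot simply be dropped from Theorem 3.4. Let $0<\varepsilon\le1$, put $\varepsilon'=\varepsilon/(2+\theta_1)$, and choose $m\ge1$ with $18t_m\le(\varepsilon')^2$. With $g$ and $p$ as in Theorem 3.11, run the central-cut ellipsoid method from the ball of radius $2$.

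At a center $x$ with $g(x)>\varepsilon'$, separate $x$ from $\{g\le\varepsilon'\}$. Otherwise $\|x-p\|\le3$. If $v=x-S^jx$ has $\|v\|>\varepsilon'$ for some $j\in\{m,m+1\}$, cut with normal $v$. In this case (1.1) gives
$$2\langle v,x-p\rangle\ge\|v\|^2-9t_m\ge\tfrac12\|v\|^2.$$
Both kinds of cut retain the ball of radius $\varepsilon'/4$ about $p$. So after $O(\log(2/\varepsilon))$ steps we reach a center at which neither cut applies. It is an $\varepsilon$-solution, because
$$\|x-Sx\|\le\|x-S^{m+1}x\|+(1+\theta_1)\|S^mx-x\|\le\varepsilon.$$

For every $K$ and every fixed $d$, this gives $O(\log(1/\varepsilon))$ evaluations when $S$ is nonexpansive. It gives $O(\log^2(1/\varepsilon))$ for the sequence $\theta_n=(5/6)^n$ used in [1, Section 4].

## 5. Conclusions

For asymptotically nonexpansive mappings with power-law constants, the fixed-point problem in $\mathbf R^d$ costs $\Theta(\log^d(1/\varepsilon))$ evaluations for each fixed $d$. When the SGEP and VIP constraints of [1] are added and their common solution set is known, the worst-case cost lies between the orders $\log^d(1/\varepsilon)$ and $\log^{2d+1}(1/\varepsilon)$. We have not determined the exact exponent in that case. Our upper bounds do not address hierarchical selection, and their constants grow rapidly with $d$.
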